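\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\bu}{\bm{u}}
\newcommand{\te}{\bm{\theta}}
\newcommand{\hte}{\hat{\bm{\theta}}}
\newcommand{\ts}{\bm{\theta}_{\star}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\ze}{\bm{\zeta}}
\newcommand{\de}{\bm{\delta}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dtv}{d_{\mathrm{TV}}}
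\newcommand{\bo}{\mathrm{bo}}
\newcommand{\erm}{\mathrm{erm}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Uncertainty in linear classification at finite sample size:\\
the joint law of confidences with optimal error, for any covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The confidence that a classifier assigns to a test point has two natural references: the true class probability and the Bayesian predictive probability. Clart\'e, Loureiro, Krzakala and Zdeborov\'a found the joint law of these three numbers in the proportional limit, for isotropic Gaussian inputs and a teacher drawn from the prior. We prove a finite-sample formula for the joint law of the oracle and any fixed number of ridge-penalised and Bayesian classifiers. It holds for every input covariance and every dimension, for a fixed teacher, and with misspecified priors and likelihoods. The only size condition is that the teacher and the priors produce scores of bounded variance. With $n$ samples the error is $O(1/n)$ for smooth statistics, and $O(1/n)$ in total variation when the limiting overlap matrix is non-degenerate. The total variation rate is optimal. In the original model the error is of exact order $1/d$. The same upper bound follows for calibration curves and for the expected calibration error.
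\end{abstract}

\section{Introduction}

A probabilistic classifier is uncertain about a new label for two reasons: labels are noisy, and the training set is finite. The oracle probability measures the first effect, and the Bayesian predictive probability measures both. To judge the confidence of a method such as logistic regression, one therefore wants its joint law with these two references, on the same test point.

Clart\'e, Loureiro, Krzakala and Zdeborov\'a \cite[Theorem 3.2]{CLKZ} computed this law for probit data. It is the image of a three-dimensional Gaussian whose covariance solves a few scalar equations. Their theorem is a limit statement, with $n/d$ fixed, isotropic inputs, and a Bayesian classifier that knows the distribution of the teacher.

This leaves two questions. First, how accurate is the formula at a given $n$, and in which distance? The distance matters because calibration is a conditional expectation, which weak convergence alone does not control. Second, does such a formula hold for spiked or slowly decaying spectra, with no relation between $n$ and $d$, and with a wrong prior? We answer both. The overlaps fluctuate on the scale $n^{-1/2}$, but we show that the error in the joint law is the square of this scale.

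\paragraph{Main contributions --}
\begin{itemize}
\item We determine the joint law of the oracle and of several penalised or Bayesian classifiers trained on the same data, with error $C/n$ (Theorem~\ref{thm:main}). The constant does not depend on the dimension or on the shape of the spectrum. The bound holds in total variation when the overlap matrix is non-degenerate.
\item The teacher is deterministic, and priors and likelihoods may be misspecified. Existence, uniqueness and stability of the solution of the self-consistent equations are proved along the way.
\item In the model of \cite{CLKZ}, the total variation error of their formula lies between $1/(40d)$ and $C/d$ (Theorem~\ref{thm:iso}). The rate is also optimal for a fixed teacher (Proposition~\ref{prop:lower}).
\item We deduce bounds of order $1/n$ for calibration (Theorem~\ref{thm:cal}).
\end{itemize}

\paragraph{Related work --}
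\textbf{Uncertainty in high dimensions:} Overconfidence of logistic regression was analysed in \cite{Bai}, and a provable correction for known covariance was given in \cite{LiSur}. The closest works are \cite{CLKZ} and its sequel \cite{CLKZ2}. The sequel gives limiting laws of the oracle paired with one classifier in a random features model, and notes that a complete proof was not available for its mismatched posterior. All of these results are asymptotic.

\noindent\textbf{Exact asymptotics:} Limits of overlaps are known for convex risk minimisation \cite{ElKaroui,SurCandes}, including correlated Gaussian inputs \cite{Loureiro}, and for Bayes-optimal estimation \cite{Barbier}. Log-concave Gibbs measures without Bayes-optimality were studied in \cite{ST,Talagrand,BCPS}, and recently at the level of the free energy in \cite{CCM}. S\'aenz and Sur \cite{SaenzSur} obtain limiting marginals of mismatched posteriors in generalised linear models. They allow non-Gaussian priors, take isotropic inputs, and assume that the fixed point is unique. Among quantitative results, \cite{ChengMontanari} gives dimension-free risk formulas for the square loss, and \cite{Louart} gives a central limit theorem for linear functionals of regularised minimisers. We know of no earlier total variation rate for the joint law of confidences.

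\noindent\textbf{Origin of the methods:} The leave-one-out approximation of a minimiser is that of \cite{ElKaroui,SurCandes}. The combination of log-concavity with the cavity method comes from \cite{ST,Talagrand}, and biases of order $1/n$ are familiar from high-temperature spin glasses \cite{Talagrand}. Lifting scalar equations to a Hilbert space follows \cite{BellecKoriyama}, and a contraction argument for cross-overlaps appears in \cite{Koriyama}. We also use the $L^2$ argument of \cite{CFM} and a theorem of E.~Milman \cite{Milman}. Curvature created by label noise is studied for probit regression in \cite{Chak}. What we add is a cavity step with conditional bias $O(1/n)$, valid for every spectrum and also for derivatives in the test point, together with a stability estimate that is uniform in the spectrum.

\paragraph{Notation --}
Vectors are bold, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\odot$ the entrywise product. The standard normal distribution function is $\Phi$, and $\zeta$ is a standard normal variable. We set $\dtv(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For a random quantity, $Y=O(r)$ means $(\E|Y|^p)^{1/p}\le C_pr$ for \emph{every} $p<\infty$.

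\section{Setting}

\noindent\textbf{The data model --}
Let $n\ge2$ and $d\ge1$. The training set $\cD=\{(\x^\mu,y^\mu)\}_{\mu\le n}$ and a test pair $(\x,y)$ are drawn independently from
\[
\x\sim\cN(\bm 0,\Omega),\qquad y\in\{-1,1\},\qquad \PP(y=1\mid\x)=f_0(\x):=\sigma_0(\w_\star\cdot\x).
\]
The matrix $\Omega\succ0$ and the teacher $\w_\star\in\R^d$ are deterministic. The function $\sigma_0:\R\to(0,1)$ is smooth and each of its derivatives is bounded.

\medskip\noindent\textbf{The classifiers --}
Call a smooth link $\sigma:\R\to(0,1)$ \emph{admissible} if $\sigma(z)+\sigma(-z)=1$ and its loss $\ell=-\log\sigma$ satisfies $\ell'<0<\ell''$, with $\ell^{(j)}$ bounded for each $j\ge2$. The logistic link is admissible. So is $\Phi(\cdot/\tau)$ for $\tau>0$. Indeed, the derivatives of order at least two of $z^2/2+\log\Phi(z)$ are cumulants of $\cN(z,1)$ conditioned to be positive, and this law has Poincar\'e constant at most one.

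Classifier $k\in\{1,\dots,K\}$ has an admissible link $\sigma_k$, a prior covariance $S_k\succ0$, a temperature $T_k\in\{0,1\}$ and the energy
\[
\cH_k(\w)=\sum_{\mu=1}^n\ell_k(y^\mu\,\w\cdot\x^\mu)+\tfrac12\w^\top S_k^{-1}\w .
\]
If $T_k=0$, then $\hat\w_k$ minimises $\cH_k$ and the confidence is $f_k(\x)=\sigma_k(\hat\w_k\cdot\x)$. If $T_k=1$, let $\av\cdot$ be the average under the posterior, whose density is proportional to $e^{-\cH_k}$. Then $\hat\w_k=\av\w$ and $f_k(\x)=\av{\sigma_k(\w\cdot\x)}$. We assume only that
\begin{equation}\label{eq:ass}
\w_\star^\top\Omega\w_\star\le B,\qquad \tr(\Omega S_k)\le B\quad(1\le k\le K).
\end{equation}
Unless stated otherwise, constants $c,C>0$ depend only on $B$, $K$ and the links.

From now on we whiten the inputs. Thus $\x\sim\cN(\bm 0,I_d)$, the weights are $\te=\Omega^{1/2}\w$, and the penalty is $\frac n2\te^\top\Lambda_k\te$ with $\Lambda_k=(n\Omega^{1/2}S_k\Omega^{1/2})^{-1}$. Condition \eqref{eq:ass} becomes
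\[
|\ts|^2\le B,\qquad \tr\Lambda_k^{-1}\le Bn .
\]
In these coordinates, let $\Gamma_k$ be the inverse Hessian of $\cH_k$ at $\hte_k$ if $T_k=0$, and the posterior covariance if $T_k=1$. With $\hte_0=\ts$, the \emph{empirical overlaps} are
\[
s_{\cD}=(Q_{\cD},V_{\cD})=\big((\hte_k\cdot\hte_l)_{0\le k,l\le K},\ (\tr\Gamma_k)_{1\le k\le K}\big).
\]

\medskip\noindent\textbf{Joint law and calibration --}
We study the law $\rho_n$ of $(f_0(\x),\dots,f_K(\x))$. As in the definition of the joint density in \cite{CLKZ}, both $\cD$ and $\x$ are random. Under this law, the calibration of classifier $k$ at level $p$ and its expected calibration error are
\[
\Delta^{n}_k(p)=p-\E[f_0\mid f_k=p],\qquad \mathrm{ECE}^n_k=\E|\Delta^n_k(f_k)| .
\]

\section{Technical theorems}

We begin with the confidence of a Bayesian classifier at a single test point. It is close to a Gaussian average of the link, and the error is nearly centred.

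\begin{lemma}[Sample-wise form of the Bayesian confidence]\label{lem:sample}
If $T_k=1$, then
$Y=f_k(\x)-\E_\zeta\,\sigma_k\big(\hte_k\cdot\x+\sqrt{\tr\Gamma_k}\,\zeta\big)$ satisfies
\[
Y=O(n^{-1/2}),\qquad \E\big[Y\mid \cD,\hte_0\cdot\x,\dots,\hte_K\cdot\x\big]=O(1/n).
\]
\end{lemma}

To state the self-consistent equations, let $e_k(\omega,0)=\ell_k(\omega)$ and, for $V>0$,
\[
e_k(\omega,V)=\begin{cases}\min_z\big\{\ell_k(z)+(z-\omega)^2/(2V)\big\},&T_k=0,\\[2pt]
-\log\E\,\sigma_k(\omega+\sqrt V\zeta),&T_k=1.\end{cases}
\]
Put $g_k(y,\omega,V)=-\partial_\omega[e_k(y\omega,V)]$ and $a_k=-\partial_\omega g_k$. A \emph{state} $s=(Q,V)$ consists of a matrix $Q\succeq0$ indexed by $0,\dots,K$, with $Q_{00}=|\ts|^2$, and numbers $V_1,\dots,V_K\ge0$. Given a state, draw $\bm\omega\sim\cN(\bm 0,Q)$ and a label with $\PP(y=1\mid\bm\omega)=\sigma_0(\omega_0)$. With $g_k,a_k$ evaluated at $(y,\omega_k,V_k)$, define for $k,l\ge1$
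\begin{equation}\label{eq:hats}
\hat V_k=\E a_k,\qquad \hat Q_{kl}=\E g_kg_l,\qquad
\hat m_k=\E\,\sigma_0'(\omega_0)\big[g_k(1,\omega_k,V_k)-g_k(-1,\omega_k,V_k)\big].
\end{equation}
With $R_k=(\Lambda_k+\hat V_kI)^{-1}$, the equations are
\begin{equation}\label{eq:se}
V_k=\frac{\tr R_k}n,\qquad Q_{0k}=\hat m_k\,\ts^\top R_k\ts,\qquad
Q_{kl}=\hat m_k\hat m_l\,\ts^\top R_kR_l\ts+\hat Q_{kl}\frac{\tr (R_kR_l)}n .
\end{equation}

\begin{theorem}[Joint law]\label{thm:main}
Under \eqref{eq:ass}, exactly one state $s_\star=(Q,V)$ solves \eqref{eq:hats}--\eqref{eq:se}, and $|s_\star|\le C$. Let $\phi_0=\sigma_0$ and $\phi_k(\omega)=\E\,\sigma_k(\omega+\sqrt{T_kV_k}\,\zeta)$. Let $\rho$ be the law of $(\phi_0(\omega_0),\dots,\phi_K(\omega_K))$ for $\bm\omega\sim\cN(\bm 0,Q)$. Then:
\begin{enumerate}
\item[(i)] $s_{\cD}-s_\star=O(n^{-1/2})$ and $|\E s_{\cD}-s_\star|\le C/n$.
\item[(ii)] For every $\Psi\in C^4([0,1]^{K+1})$,
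\[
\Big|\int\Psi\,d\rho_n-\int\Psi\,d\rho\Big|\le\frac{C\|\Psi\|_{C^4}}n .
\]
\item[(iii)] If $Q\succeq\varepsilon I$ for some $\varepsilon>0$, then $\dtv(\rho_n,\rho)\le C_\varepsilon/n$.
\end{enumerate}
\end{theorem}

Some non-degeneracy is needed in (iii). For instance, when $d=1$ the oracle determines the test point, and the relevant differences between the scores live on the scale $n^{-1/2}$, where they need not be Gaussian.

Next we specialise to the model of \cite{CLKZ}, where no extra hypothesis is needed.\footnote{We use the normalisation of the penalty that matches the self-consistent equations of \cite{CLKZ}, namely a summed loss. We also correct two misprints in those equations: the left side of the Bayes equation should be $1/(1-q_{\bo})$, and $\hat m$ involves a derivative in the teacher's score.}

\begin{theorem}[Exact order of the error in the isotropic model]\label{thm:iso}
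Fix $\tau,\lambda>0$ and $\alpha=n/d$. Let $\Omega=I_d/d$, $\w_\star\sim\cN(\bm0,I_d)$ and $\sigma_0=\Phi(\cdot/\tau)$. Let classifier $1$ be Bayes-optimal ($T_1=1$, $\sigma_1=\sigma_0$, $S_1=I$), and let classifier $2$ be logistic regression ($T_2=0$, $S_2=I/\lambda$). For $|\ts|=1$, the solution of \eqref{eq:hats}--\eqref{eq:se} has $V_1=1-q_{\bo}$ and
\[
Q=\begin{pmatrix}1&q_{\bo}&m\\ q_{\bo}&q_{\bo}&m\\ m&m&q_{\erm}\end{pmatrix}\succ0,
\]
where
\[
\frac{q_{\bo}}{1-q_{\bo}}=\alpha\hat Q_{11},\qquad V_2=\frac1{\lambda+\alpha\hat V_2},\qquad m=\alpha\hat m_2V_2,\qquad q_{\erm}=m^2+\alpha\hat Q_{22}V_2^2 .
\]
Let $\rho_\infty$ be the law of $\big(\Phi(\omega_0/\tau),\,\Phi(\omega_1/\sqrt{\tau^2+1-q_{\bo}}),\,\sigma_2(\omega_2)\big)$ for $\bm\omega\sim\cN(\bm 0,Q)$. Let $\bar\rho_n$ be the law of $(f_0,f_1,f_2)$ when $\w_\star$, $\cD$ and $\x$ are all random. Then
\[
\frac1{40\,d}\le\dtv(\bar\rho_n,\rho_\infty)\le\frac{C(\alpha,\tau,\lambda)}d .
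\]
\end{theorem}

The law $\rho_\infty$ is the one whose density is displayed in \cite[Theorem 3.2]{CLKZ}. A total variation bound also controls conditional expectations, which gives our last theorem.

\begin{theorem}[Calibration]\label{thm:cal}
Suppose $Q\succeq\varepsilon I$, and set
\[
\Delta_k(p)=p-\E\,\sigma_0\Big(\frac{Q_{0k}}{Q_{kk}}\phi_k^{-1}(p)+\sqrt{Q_{00}-Q_{0k}^2/Q_{kk}}\;\zeta\Big).
\]
Then
\[
\E|\Delta_k^n(f_k)-\Delta_k(f_k)|\le \frac{C_\varepsilon}n,\qquad
\Big|\mathrm{ECE}^n_k-\E|\Delta_k(\phi_k(\omega_k))|\Big|\le \frac{C_\varepsilon}n .
\]
In the setting of Theorem~\ref{thm:iso}, the same bounds hold under $\bar\rho_n$ with a constant $C(\alpha,\tau,\lambda)$.
\end{theorem}

Appendix~\ref{app:cavity} contains the cavity estimates, and Appendix~\ref{app:proofs} derives the theorems from them.

\section{Consequences for uncertainty estimation}

\subsection{Bayesian and logistic confidences on structured inputs}

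For the pair of classifiers compared in \cite{CLKZ}, non-degeneracy follows from a simple spectral condition.

\begin{proposition}\label{prop:nondeg}
Let $K=2$. Let classifier $1$ be Bayesian with a probit link and classifier $2$ be logistic regression. Suppose that $|\ts|\ge\varepsilon$ and that each of $n\Omega S_1$ and $n\Omega S_2$ has at least $\varepsilon n$ eigenvalues that are at least $\varepsilon$. Then $Q\succeq c_\varepsilon I$, and hence $\dtv(\rho_n,\rho)\le C_\varepsilon/n$.
\end{proposition}

Apart from \eqref{eq:ass}, the other eigenvalues are unrestricted. A few spikes may carry a fixed fraction of the variance, and there may be arbitrarily many small eigenvalues.

\subsection{Calibration of a misspecified posterior}

Take $\sigma_0=\Phi(\cdot/\tau)$ and a Bayesian classifier with link $\Phi(\cdot/\tau_k)$ and any prior satisfying \eqref{eq:ass}. The Gaussian integrals in Theorem~\ref{thm:cal} give
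\[
\Delta_k(p)=p-\Phi\big(\beta\,\Phi^{-1}(p)\big),\qquad
\beta=\frac{Q_{0k}}{Q_{kk}}\sqrt{\frac{\tau_k^2+V_k}{\tau^2+Q_{00}-Q_{0k}^2/Q_{kk}}}\,.
\]
So all misspecification acts through one number, up to an average error $C_\varepsilon/n$. The curve $\Delta_k$ is overconfident at every level $p>1/2$ if $\beta<1$, and underconfident at every such level if $\beta>1$.

\subsection{Limits of a Gaussian description}

The lower bound in Theorem~\ref{thm:iso} uses the randomness of the teacher's norm. The training set alone produces an error of the same order, which no finite-size correction of $Q$ can remove.

\begin{proposition}\label{prop:lower}
Take $\sigma_0=\Phi$ and a single logistic regression with $\Lambda_1=I$. There are $\alpha,t,c>0$ such that, for $n=\alpha d$ large and $|\ts|=t$, the matrix $Q$ is positive definite and independent of $n$, while the law of the score $\sigma_1^{-1}(f_1(\x))$ is at total variation distance at least $c/n$ from every centred Gaussian.
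\end{proposition}

\section{Discussion}

For Gaussian inputs, the Gaussian description of the confidences is a finite-sample statement with error $1/n$. It needs neither proportional growth, nor a bounded condition number, nor a matched prior. Our proof does use Gaussian inputs, quadratic penalties and smooth links. In particular it does not cover noiseless labels ($\tau=0$) or the unpenalised estimator ($\lambda=0$), and the constants are not explicit. The results concern the exact posterior. We give no rate for the message-passing algorithm that approximates it in \cite{CLKZ}.

\appendix

\section{Cavity estimates}\label{app:cavity}

\subsection{Conventions and tools}

Bounds $O(\cdot)$ are uniform in indices such as $\mu$, and they multiply by H\"older's inequality. A smooth function on a convex set is \emph{tame} if it and each of its derivatives grow at most polynomially. A Gaussian expectation of a tame function is tame in the mean and covariance. This includes singular covariances, because along a segment of covariances $\Sigma_t$ one has $\frac d{dt}\E\varphi=\frac12\sum_{ij}\dot\Sigma_{ij}\E\,\partial_{ij}\varphi$. We use the following facts.

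\begin{itemize}
\item[(BL)] A density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succ0$, satisfies $\Var f\le\E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ \cite{BL}.
\item[(P)] If $\Var f\le\kappa\,\E|\nabla f|^2$ for all $f$, then $\|f-\E f\|_{L^p}\le C_p\sqrt\kappa\,\|\nabla f\|_{L^p}$ for $p\ge2$; see \cite[Section 2]{Milman}. The standard Gaussian has $\kappa=1$.
\item[(M)] Two log-concave probability densities on a Euclidean space at total variation distance at most $1/2$ have Poincar\'e constants within a universal factor of each other \cite[Theorems 1.5 and 5.5]{Milman}.
\item[(V)] Let $Y$ be a function of $n$ independent samples. If for each $\mu$ it is within $O(1/n)$ of a function of the other samples, then $Y-\E Y=O(n^{-1/2})$. This is Burkholder's inequality for the Doob martingale, whose increments are $O(1/n)$.
\item[(T)] Let $Y=O(n^C)$ and $r\ge1/n$. Suppose that for each $j$ there is an event $A_j$ with $\PP(A_j^c)\le C_jn^{-j}$ and $Y\mathbf 1_{A_j}=O(r)$, with constants depending on $j$. Then $Y=O(r)$, by H\"older's inequality.
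\end{itemize}

In this appendix we treat one classifier and drop its index. Let $L=\sup\ell''$ and $\ell_y(z)=\ell(yz)$. Since $\ell\ge0$, we have $(\ell')^2\le2L\ell$. In particular all derivatives of $\sigma=e^{-\ell}$ are bounded. At both temperatures $\Gamma\preceq(n\Lambda)^{-1}$, so $\tr\Gamma\le B$.

\subsection{The scalar channel}

Let $\pi$ list the mean and covariance of a Gaussian pair $(z,z')$. For tame $\psi$, put $Z_\psi(\pi)=\E[\psi(z,z')e^{-\ell_y(z)}]$.

\begin{lemma}\label{lem:scalar}
The function $Z_\psi$ and each of its derivatives are bounded by a polynomial in $|\pi|$ times $Z_1(\pi)$. At both temperatures, $e$ is tame on $\R\times[0,\infty)$, and
\begin{equation}\label{eq:a}
yg>0,\qquad 0<a\le L/(1+LV).
\end{equation}
\end{lemma}

\begin{proof}
Each derivative of $Z_\psi$ equals $Z_{\tilde\psi}$ for a tame $\tilde\psi$. So it suffices to bound the moments of $(z,z')$ under the law $\av\cdot$ tilted by $e^{-\ell_y}$. Write $(z,z')$ as an affine image of a standard Gaussian vector. After tilting, this vector has Poincar\'e constant at most one by (BL). By integration by parts, its mean has norm $\sqrt V|\av{\ell_y'}|$, where $V$ is the untilted variance of $z$. Moreover $\av{(\ell_y')^2}\le2L\av{\ell_y}\le2L\,\E\ell_y(z)$. Now (P) bounds all moments polynomially. This also shows that $e$ is tame for $T=1$.

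For $T=0$, the minimiser solves $z+V\ell'(z)=\omega$, and $\partial_\omega e=\ell'(z)$, $\partial_Ve=-\ell'(z)^2/2$. Here $|\ell'(z)|\le|\ell'(\omega)|$, and implicit differentiation produces only the denominator $1+V\ell''(z)\ge1$. So $e$ is tame, and $a=\ell''/(1+V\ell'')$.

For $T=1$ and $V>0$, we have $Va=1-\Var(z)/V$ under the tilted law. The Cram\'er--Rao inequality and (BL) give $V/(1+LV)\le\Var(z)<V$, which is the bound on $a$. Finally, $yg$ is a value or an average of $-\ell'>0$.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:mono}
Fix $y$, and let $\delta$ denote the difference between the values at two points of $\{(\omega,V):V>0\}$. Then
\[
\delta g\;\delta(\omega+Vg)\le\begin{cases}-(\delta g)^2/L,&T=0,\\ \frac12\,\delta(\log V)\,\delta(Va),&T=1.\end{cases}
\]
\end{lemma}

\begin{proof}
For $T=0$ we have $g=-\ell_y'(\omega+Vg)$, and $0\le\ell_y''\le L$ gives the claim.

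Let $T=1$, and tilt $\cN(\omega,V)$ by $e^{-\ell_y}$. The tilted mean is $\bar z=\omega+Vg$. The variable $u=(z-\bar z)/\sqrt V$ is centred, has density $e^{-U}$ with $U''\ge1$, and satisfies $Va=1-\av{u^2}$.

We first apply the $L^2$ argument of \cite{CFM}. For a centred polynomial $f$, the function $h(u)=e^{U(u)}\int_u^\infty fe^{-U}$ has polynomial growth and solves $U'h-h'=f$. Integration by parts gives $\av{f^2}=\av{f'h}=\av{(h')^2+U''h^2}$. Since $\av{(h')^2}\ge\Var h$,
\[
\Var f=2\av{f'h}-\av{(h')^2+U''h^2}\le2\av{f'h}-2\Var h-\av h^2\le\av{f'}^2+\tfrac12\Var f'.
\]
Hence the quadratic form $\mathcal Q(b,c)=b^2+2c^2\av{u^2}-\Var(bu+cu^2)$ is nonnegative.

By \eqref{eq:a}, $\partial_\omega\bar z\ge1/(1+LV)$, so $(\bar z,\log V)\in\R^2$ are global coordinates. Move along a straight segment in these coordinates, and denote derivatives by dots. The log-density of $z$ is $-\ell_y(z)-(z-\bar z)^2/(2V)-gz$ up to a constant. Its derivative, again up to a constant, is $f=bu+cu^2$, where
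\[
b=\dot{\bar z}/\sqrt V-\sqrt V\dot g,\qquad c=\dot V/(2V).
\]
Therefore $\gamma:=\Cov(u,f)=\dot{\bar z}/\sqrt V$, and the derivative of $Va$ is $2c\av{u^2}-\Cov(u^2,f)$. Using $\Var f=b\gamma+c\Cov(u^2,f)$, we get
\[
-\dot g\,\dot{\bar z}+c\,\tfrac{d}{dt}(Va)=(b-\gamma)\gamma+2c^2\av{u^2}-c\Cov(u^2,f)=\mathcal Q(b,c)-(b-\gamma)^2 .
\]
Now $b-\gamma$ is the $\mathcal Q$-inner product of $(b,c)$ with $(1,0)$, and $\mathcal Q(1,0)\le1$. By Cauchy--Schwarz, the right side is nonnegative. Since $\dot{\bar z}$ and $c$ are constant on the segment, integration gives the claim.
\end{proof}

\subsection{Curvature for an arbitrary spectrum}

Let $\cD^\circ$ consist of $n-1$ or $n$ samples, with input matrix $X$. Let $\x$ be an independent standard Gaussian vector and let $y\in\{-1,1\}$ be \emph{fixed}. For $t\in[0,1]$, put
\[
\cH^t(\te)=\sum_{\mu\in\cD^\circ}\ell(y^\mu\x^\mu\cdot\te)+t\,\ell_y(\x\cdot\te)+\tfrac n2\te^\top\Lambda\te .
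\]
Let $\av\cdot_t$ be the average under the density proportional to $e^{-\cH^t}$. Set $J=(I+\Lambda)^{-1/2}$ and $|\bu|_+=|J^{-1}\bu|$. The penalty may be very weak in some directions. The next lemma shows that the data supply the missing curvature.

\begin{lemma}\label{lem:curv}
There is a random $\kappa=O(1)$, with $\PP(\kappa>C)\le Ce^{-cn}$, such that for all $t\in[0,1]$:
\begin{enumerate}
\item[(a)] $\|XJ\|+|J\x|\le\kappa\sqrt n$;
\item[(b)] the minimiser of $\cH^t$ and the mean $\av\te_t$ have $|\cdot|_+$-norm at most $\kappa$;
\item[(c)] $\nabla^2\cH^0\succeq(n/\kappa)(I+\Lambda)$ within $|\cdot|_+$-distance one of the segment joining the minimisers of $\cH^0$ and $\cH^1$;
\item[(d)] $\Var_tf\le(\kappa/n)\av{|J\nabla f|^2}_t$ for all $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: crude bounds.} Let $W$ be the sum of $\bu^\top(n\Lambda)^{-1}\bu$ as $\bu$ runs over $\x$ and the rows of $X$. Since $\tr J^2\le\tr\Lambda^{-1}\le Bn$, we have $\E\|XJ\|\le\sqrt n+\sqrt{Bn}$ and $\E W\le B(n+1)$. By Gaussian concentration, $\|XJ\|$, $|J\x|$ and $\sqrt W$ are $O(\sqrt n)$, and are at most $C\sqrt n$ outside an event of probability $Ce^{-cn}$.

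The minimum of $\cH^t$ is at most $\cH^t(\bm0)\le Cn$. For the mean $\bar\te=\av\te_t$, let $\nu=\cN(\bm0,(n\Lambda)^{-1})$, let $\nu_t$ be the Gibbs measure, and let $\mathcal L$ be the loss part of $\cH^t$. Jensen's inequality, the bound $\mathrm{KL}(\nu_t\|\nu)\ge\frac n2\bar\te^\top\Lambda\bar\te$ and the Gibbs variational principle give
\begin{equation}\label{eq:energy}
\cH^t(\bar\te)\le\av{\mathcal L}_t+\mathrm{KL}(\nu_t\|\nu)\le\E_\nu\mathcal L\le C(n+W).
\end{equation}
Also $I+\Lambda\preceq(1+Bn)\Lambda$. So the penalty alone gives (a)--(d) with $\kappa=O(n)$, whatever the labels are. It remains to obtain a constant $\kappa$ outside an event of probability $Ce^{-cn}$. For this we may take $n$ large.

\emph{Step 2: a uniform law of large numbers.} Let $\varphi(z)$ be $|z|$ or $(-z)_+$. For $b\ge1$ let $\mathcal E=\{\bu:\bu^\top(I+b\Lambda)\bu=1\}$, and put
\[
S=\sup_{\bu\in\mathcal E}\Big|\sum_\mu\big(\varphi(y^\mu\x^\mu\cdot\bu)-\E\varphi(y^\mu\x^\mu\cdot\bu)\big)\Big| .
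\]
For independent random signs $\epsilon_\mu$, the vectors $\epsilon_\mu y^\mu\x^\mu$ are independent standard Gaussians. Symmetrisation and contraction \cite[Lemma 6.3, Theorem 4.12]{LT}, followed by Gaussian concentration, give for $h>0$
\[
\E e^{hS}\le\E\exp\Big(4h\Big|(I+b\Lambda)^{-1/2}\sum_\mu\epsilon_\mu y^\mu\x^\mu\Big|\Big)\le\exp\big(4hn\sqrt{B/b}+8h^2n\big).
\]
So, for $b$ a large constant, $S/n$ is below any prescribed positive constant outside an event of probability $e^{-cn}$.

We have $\E|\x^\mu\cdot\bu|=\sqrt{2/\pi}\,|\bu|$. Also $\E(-y^\mu\x^\mu\cdot\bu)_+\ge c|\bu|$, since both labels have conditional probability bounded below when $|\ts\cdot\x^\mu|$ is at most a large constant. Hence, outside an event of probability $Ce^{-cn}$, each $\bu\in\mathcal E$ satisfies either $\bu^\top\Lambda\bu\ge1/(2b)$, or else $|\bu|^2\ge1/2$ and
\begin{equation}\label{eq:alt}
\sum_\mu(-y^\mu\x^\mu\cdot\bu)_+\ge cn,\qquad\sum_\mu|\x^\mu\cdot\bu|\ge n/2 .
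\end{equation}
We work from now on with this alternative and with the bounds $C\sqrt n$ of Step 1. Note that $|\bu|_+\le1$ on $\mathcal E$.

\emph{Step 3: conclusion.} Convexity gives $\ell(z)\ge|\ell'(0)|(-z)_+$. In both cases of the alternative, $\cH^t(r\bu)\ge cnr$ for $r\ge1$ and $\bu\in\mathcal E$. Together with the energy bounds of Step 1, this proves (b).

Next suppose $|X\te|\le r\sqrt n$. At most $r^2n/h^2$ indices have $|\x^\mu\cdot\te|>h$. By Cauchy--Schwarz they contribute at most $Crn/h$ to the second sum in \eqref{eq:alt}. Choose $h$ so that this is at most $n/4$. Then $\sum(\x^\mu\cdot\bu)^2\ge n/16$ over the remaining indices, on which $\ell''\ge\min_{[-h,h]}\ell''>0$. In both cases of the alternative we obtain
\begin{equation}\label{eq:hess}
\nabla^2\cH^0(\te)\succeq c_rn(I+\Lambda)\quad\text{on the convex set }\mathcal C_r=\{\te:|X\te|\le r\sqrt n\}.
\end{equation}
This proves (c). By (BL) and (b), $\av{|X\te|^2}_t\le|X\bar\te|^2+W\le Cn$. So $\nu_t(\mathcal C_r)\ge1/2$ for a constant $r$. By \eqref{eq:hess} and (BL), the measure $\nu_t$ conditioned on $\mathcal C_r$ satisfies (d). By (M), applied in the variable $J^{-1}\te$, so does $\nu_t$.
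\end{proof}

\subsection{Adding one sample}

Let $(\te^\circ,\Gamma^\circ)$ and $(\hte,\Gamma)$ correspond to $\cH^0$ and $\cH^1$, and put $\De=\hte-\te^\circ$. Let $E$ be a $\cD^\circ$-measurable subspace of bounded dimension containing $\te^\circ$. Let $P$ be the projection onto $E^\perp$, let $\x_E=\x-P\x$, and let $\cG$ be generated by $\cD^\circ$ and $\x_E$. We write $Y\approx Y_0$ if $Y_0=O(1)$ is $\cG$-measurable and
\[
Y-Y_0=O(n^{-1/2}),\qquad\E[Y-Y_0\mid\cG]=O(1/n).
\]
By a second-order Taylor expansion, $\approx$ is preserved by tame functions of finitely many variables.

Let $F$ be a deterministic $d\times d$ matrix with $\|F\|\le C$. Put $\omega=\x\cdot\te^\circ$, $v=\tr\Gamma^\circ$ and $v_F=\tr(F\Gamma^\circ)$. Define
\[
(G,A_F)=\begin{cases}\big(-\ell_y'(\x\cdot\hte),\ \ \ell_y''(\x\cdot\hte)\,\x^\top F\Gamma\x\big),&T=0,\\[2pt]
\big(-\av{\ell_y'(\x\cdot\te)}_1,\ \ \Cov_1(\ell_y'(\x\cdot\te),\,\x\cdot F\te)\big),&T=1.\end{cases}
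\]

\begin{proposition}[Cavity step]\label{prop:cavity}
Let $\bu,\bu_1,\bu_2,\dots$ be $\cD^\circ$-measurable vectors of norm $O(1)$. With $g,a$ evaluated at $(y,\omega,v)$,
\begin{gather}
G\approx g,\qquad\x\cdot F\De\approx v_Fg,\qquad A_F\approx v_Fa,\label{eq:cav1}\\
|\De|=O(n^{-1/2}),\qquad\bu\cdot\De=O(1/n),\qquad\tr F(\Gamma-\Gamma^\circ)=O(1/n).\label{eq:cav2}
\end{gather}
If $T=1$ and $Z(\x)=\av{\sigma(y\,\x\cdot\te)}_0$, then for each $j\ge0$ the directional derivatives in $\x$ satisfy
\begin{equation}\label{eq:cav3}
-\partial_{\bu_1}\cdots\partial_{\bu_j}\log Z(\x)\approx\partial_{\bu_1}\cdots\partial_{\bu_j}\,e(y\,\x\cdot\te^\circ,v).
\end{equation}
\end{proposition}

\begin{proof}[Proof for $T=0$]
Let $H'$ be either $\nabla^2\cH^0(\hte)$ or $\int_0^1\nabla^2\cH^0(\te^\circ+t\De)\,dt$, and let $\Gamma'=(H')^{-1}$. By Lemma~\ref{lem:curv}, both $M=\Gamma^\circ$ and $M=\Gamma'$ satisfy
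\begin{equation}\label{eq:norms}
\|M\|=O(1/n),\qquad\|XM\|+|M\x|_+=O(n^{-1/2}),\qquad\|XMX^\top\|=O(1).
\end{equation}
Put $\bm b=X\Gamma^\circ\x$ and $\bm b'=X\Gamma^\circ F^\top\x$. Given $\cD^\circ$, their entries are centred Gaussians, so each entry is $O(n^{-1/2})$. We use repeatedly that the entrywise product of two vectors with $O(n^{-1/2})$ entries has Euclidean norm $O(n^{-1/2})$.

\emph{Step 1: the increment.} Let $\tilde g=g(y,\omega,\x^\top\Gamma^\circ\x)=O(1)$ and $\tilde\te=\te^\circ+\tilde g\,\Gamma^\circ\x$. By the definition of $g$, we have $\ell_y'(\x\cdot\tilde\te)=-\tilde g$. Taylor's formula then gives $\nabla\cH^1(\tilde\te)=X^\top\bm r$ with $|r_\mu|\le C\tilde g^2b_\mu^2$. Hence $|J\nabla\cH^1(\tilde\te)|=O(1)$. Since $|\tilde\te-\te^\circ|_+=O(n^{-1/2})$, Lemma~\ref{lem:curv}(c) and (T) yield
\[
|\De-\tilde g\,\Gamma^\circ\x|_+=O(1/n),\qquad|X\De-\tilde g\,\bm b|=O(n^{-1/2}).
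\]
Given $\cD^\circ$, the variable $\bu^\top\Gamma^\circ\x$ is Gaussian with standard deviation $O(1/n)$. This proves the first two bounds in \eqref{eq:cav2}. Also, each entry of $X\De$ is $O(n^{-1/2})$.

\emph{Step 2: quadratic forms.} Write $H'=(\Gamma^\circ)^{-1}+D$ with $D=X^\top\diag(\bm h)X$. Taylor's formula and Step 1 give
\[
h_\mu=\iota\,\tilde g\,t_\mu b_\mu+\tilde h_\mu,\qquad|\tilde{\bm h}|=O(n^{-1/2}),
\]
where $\iota\in\{1,\frac12\}$ and $t_\mu=\ell_{y^\mu}'''(\x^\mu\cdot\te^\circ)$ is bounded and $\cD^\circ$-measurable. In particular $h_\mu=O(n^{-1/2})$. The resolvent identity
\begin{equation}\label{eq:res}
\Gamma'-\Gamma^\circ=-\Gamma^\circ D\Gamma^\circ+\Gamma^\circ D\Gamma'D\Gamma^\circ
\end{equation}
and \eqref{eq:norms} give
\begin{align*}
\x^\top F(\Gamma'-\Gamma^\circ)\x&=-\sum_\mu h_\mu b_\mu b'_\mu+(\bm h\odot\bm b')^\top X\Gamma'X^\top(\bm h\odot\bm b)\\
&=-\iota\,\tilde g\sum_\mu t_\mu b_\mu^2b_\mu'+O(1/n).
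\end{align*}
The last sum is odd in $\x$. Its gradient in $\x$ is
\[
2\Gamma^\circ X^\top(\bm t\odot\bm b\odot\bm b')+F\Gamma^\circ X^\top(\bm t\odot\bm b\odot\bm b)=O(1/n).
\]
By (P), the sum itself is $O(1/n)$. Moreover $\x^\top F\Gamma^\circ\x\approx v_F$. Indeed, $\tr[(\Gamma^\circ)^2]\le B\|\Gamma^\circ\|=O(1/n)$, and the conditional mean is $\tr(PF\Gamma^\circ)+\x_E^\top F\Gamma^\circ\x_E=v_F+O(1/n)$. Thus, for both choices of $H'$,
\begin{equation}\label{eq:quad}
\x^\top F\Gamma'\x\approx v_F .
\end{equation}

For the averaged Hessian, stationarity gives $\De=G\,\Gamma'\x$ exactly, and so $G=g(y,\omega,\x^\top\Gamma'\x)$. With \eqref{eq:quad}, this proves the first two relations in \eqref{eq:cav1}. In particular $\x\cdot\hte\approx\omega+vg$. For $H'=\nabla^2\cH^0(\hte)$, the Sherman--Morrison formula gives
\[
A_F=\frac{\ell_y''(\x\cdot\hte)\,\x^\top F\Gamma'\x}{1+\ell_y''(\x\cdot\hte)\,\x^\top\Gamma'\x}\approx v_Fa .
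\]

\emph{Step 3: traces.} With the same $H'$, we have $|\tr F(\Gamma-\Gamma')|\le C|\Gamma'\x|^2=O(1/n)$. The second term of \eqref{eq:res} is positive semidefinite, with trace at most $\|X\Gamma'X^\top\|\,\|X\Gamma^\circ\|^2|\bm h|^2=O(1/n)$. The first term contributes $-\bm h\cdot\bm\gamma$, where $\gamma_\mu=(X\Gamma^\circ F\Gamma^\circ X^\top)_{\mu\mu}=O(1/n)$. Here $\tilde{\bm h}\cdot\bm\gamma=O(1/n)$. Given $\cD^\circ$, the sum $\sum_\mu t_\mu\gamma_\mu b_\mu$ is Gaussian with standard deviation $|\Gamma^\circ X^\top(\bm t\odot\bm\gamma)|=O(1/n)$. This completes \eqref{eq:cav2}.
\end{proof}

\begin{proof}[Proof for $T=1$]
Put $\et=\te-\te^\circ$, $z=\x\cdot\te$ and $z'=\x\cdot F\et$. Below, $\ell_y$ and its derivatives are evaluated at $z$.

\emph{Step 1: moments.} Call a random function $f(\te)$ \emph{controlled} if $\sup_t\av{|f|^p}_t=O(1)$ for every $p$. We have $\frac d{dt}\av f_t=-\Cov_t(f,\ell_y)$. In particular $\av{\ell_y}_t$ decreases, so
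\[
\av{(\ell_y')^2}_t\le2L\av{\ell_y}_0\le C(1+\omega^2+\x^\top\Gamma^\circ\x)=O(1).
\]
Lemma~\ref{lem:curv}(a),(d) then give $\sup_t\Var_t\ell_y=O(1)$. Integrating in $t$ and using (P), we see that $f$ is controlled whenever $\av f_0=O(1)$ and $|J\nabla f|/\sqrt n$ is controlled. This applies to $z$, to $|\et|$, and to $z'$, since $|JF^\top\x|=O(\sqrt n)$. It then applies to the \emph{centred observables}
\begin{equation}\label{eq:obs}
f=\sqrt n\,\bu\cdot\et,\qquad f=\sqrt n\,\big(\et^\top M\et-\tr(M\Gamma^\circ)\big),
\end{equation}
where $M$ is $\cD^\circ$-measurable and $\|M\|\le C$. Since $\|\Cov_t(\te)\|\le\kappa/n$, the same differentiation gives $|\De|=O(n^{-1/2})$. Consequently, for every controlled $\varphi$,
\begin{equation}\label{eq:small}
|\av{\varphi\et}_1|\le|\av\varphi_1|\,|\De|+\|\Gamma\|^{1/2}\av{\varphi^2}_1^{1/2}=O(n^{-1/2}).
\end{equation}

\emph{Step 2: fluctuations.} Let $\psi(z,z')$ be tame, let $f$ be $1$ or one of \eqref{eq:obs}, and put $Y=\av{f\psi}_1$. Since $P\te=P\et$,
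\begin{gather*}
P\nabla_{\x}Y=P\av{f\,\partial_1\psi\,\et}_1+PF\av{f\,\partial_2\psi\,\et}_1-P\av{(f\psi-Y)\,\ell_y'\,\et}_1,\\
P\nabla_{\x}\log Z=-P\av{\ell_y'\,\et}_1 .
\end{gather*}
Both are $O(n^{-1/2})$ by \eqref{eq:small}. Let $\bar Z=\exp\E[\log Z\mid\cG]$. Applying (P) to $P\x$ gives
\begin{equation}\label{eq:fluct}
Y-\E[Y\mid\cG]=O(n^{-1/2}),\qquad\xi:=\log(Z/\bar Z)=O(n^{-1/2}).
\end{equation}

\emph{Step 3: conditional means.} We compute $\E[ZY\mid\cG]$ in two ways. The quantities $Y$, $\log Z$ and their claimed approximations are $O(1)$. So by (T) we may work on the $\cG$-measurable event $\{|\te^\circ|\le C,\ |\x_E|^2\le C_j\log n\}$, with constants depending on $j$.

On this event, Jensen's inequality gives $\bar Z\ge n^{-C}$. As $Z\le1$, we get $e^\xi\le n^C$. The event $|\xi|>1$ has probability smaller than any power of $1/n$, so $e^\xi=1+\xi+O(1/n)$. Since $\E[\xi\mid\cG]=0$, \eqref{eq:fluct} yields
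\begin{equation}\label{eq:way1}
\E[ZY\mid\cG]=\bar Z\,\big(\E[Y\mid\cG]+O(1/n)\big).
\end{equation}

For the second computation, fix $\et$ and integrate over $P\x$. The pair $(z,z')$ is Gaussian, with means and covariances
\[
\pi(\et)=\big(\omega+\x_E\cdot\et,\ \x_E\cdot F\et;\ |P\et|^2,\ P\et\cdot PF\et,\ |PF\et|^2\big).
\]
Hence $\E[ZY\mid\cG]=\av{fZ_\psi(\pi(\et))}_0$. Let $\bar\pi=(\omega,0;\,v,v_F,\tr(F\Gamma^\circ F^\top))$. Lemma~\ref{lem:curv}(d), (P) and the bounded dimension of $E$ give
\[
\av{\pi-\bar\pi}_0=O(1/n),\qquad\av{|\pi-\bar\pi|^p}_0^{1/p}=O(n^{-1/2})\quad\text{for every }p .
\]
We expand $Z_\psi$ around $\bar\pi$. Suppose first that $|\pi-\bar\pi|\le n^{-1/4}$. Lemma~\ref{lem:scalar} bounds $\nabla\log Z_1$ on the segment by a power of $\log n$, so $Z_1\le CZ_1(\bar\pi)$ there. By the same lemma, the second-order remainder is at most $C(1+|\omega|)^CZ_1(\bar\pi)|\pi-\bar\pi|^2$. The remaining $\et$ have $\av\cdot_0$-mass $O(n^{-i})$ for every $i$. They contribute negligibly, because $Z_\psi$ and its Taylor polynomial grow polynomially, while $Z_1(\bar\pi)\ge n^{-C}$ by Jensen's inequality. With $\bar\psi=Z_\psi(\bar\pi)/Z_1(\bar\pi)$, we obtain
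\begin{equation}\label{eq:way2}
\frac{\E[ZY\mid\cG]}{Z_1(\bar\pi)}=\begin{cases}\bar\psi+O(1/n),&f=1,\\ O(n^{-1/2}),&f\text{ as in \eqref{eq:obs}}.\end{cases}
\end{equation}
The second case uses $\av f_0=0$.

Compare \eqref{eq:way1} and \eqref{eq:way2} for $f=\psi=1$. By (T) we may assume that both error terms are at most $1/2$. This gives $\log\bar Z=\log Z_1(\bar\pi)+O(1/n)$. Comparing them for general $f,\psi$ and using \eqref{eq:fluct}, we conclude that
\begin{equation}\label{eq:gibbs}
-\log Z\approx e(y\omega,v),\qquad\av\psi_1\approx\bar\psi,\qquad\av{f\psi}_1=O(n^{-1/2})\ \text{ for $f$ as in \eqref{eq:obs}}.
\end{equation}

\emph{Step 4: identification.} Gaussian integration by parts shows that for $\psi=-\ell_y'$, $z'$ and $z'\ell_y'$, the value $\bar\psi$ is $g$, $v_Fg$ and $v_F(a-g^2)$ respectively. This gives \eqref{eq:cav1}. The last part of \eqref{eq:gibbs} with $\psi=1$ gives \eqref{eq:cav2}, since $\De=\av\et_1$ and $\tr(F\Gamma)=\av{\et^\top F\et}_1-\De^\top F\De$.

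Finally, let $\psi_j=e^{\ell_y}(e^{-\ell_y})^{(j)}$. Expand $\bu_i\cdot\te=\bu_i\cdot\te^\circ+\bu_i\cdot\et$ to get
\[
\frac{\partial_{\bu_1}\cdots\partial_{\bu_j}Z}Z=\Big\langle\psi_j\prod_i\bu_i\cdot\te\Big\rangle_1=\av{\psi_j}_1\prod_i\bu_i\cdot\te^\circ+O(1/n)\approx\bar\psi_j\prod_i\bu_i\cdot\te^\circ .
\]
Terms with one factor $\bu_i\cdot\et$ are $O(1/n)$ by \eqref{eq:gibbs}, and terms with more are $O(1/n)$ by Step 1. The right side is the same ratio for the function $\exp(-e(y\,\x\cdot\te^\circ,v))$. Derivatives of a logarithm are polynomials in these ratios, which proves \eqref{eq:cav3}.
\end{proof}

\section{Proofs of the theorems}\label{app:proofs}

\subsection{Stability of the self-consistent equations}

Let $\cT s$ be the right side of \eqref{eq:se}, with the quantities \eqref{eq:hats} computed at $s$ and with $Q_{00}$ unchanged. It is again a state. Indeed, its matrix is
\begin{equation}\label{eq:gram}
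\mathrm{Gram}\big(\ts,\hat m_1R_1\ts,\dots,\hat m_KR_K\ts\big)+\Big(0\oplus\big[\hat Q\odot(\tr(R_kR_l)/n)_{k,l}\big]\Big),
\end{equation}
which is positive semidefinite by the Schur product theorem.

Let $\cK_M$ be the set of states with $|s|\le M$. The quantities \eqref{eq:hats} are tame functions of $(Q,V)$ that depend only on the links. By \eqref{eq:a} and compactness, $\hat V_k\ge c_M$ and $\hat Q_{kk}\ge c_M$ on $\cK_M$. Since $\|R_k\|\le1/c_M$ and $\tr R_k\le Bn$, the map $\cT$ is bounded and Lipschitz on $\cK_M$, uniformly in $n$, $d$ and $\Lambda_k$.

\begin{lemma}\label{lem:stab}
If $s,s'\in\cK_M$ and $\cT s'=s'$, then $|s-s'|\le C_M|s-\cT s|$.
\end{lemma}

\begin{proof}
Put $\epsilon=|s-\cT s|$. Constants may depend on $M$. The equations for $(Q_{0k},Q_{kk},V_k)$ involve no other classifier, so in Steps 1--3 we take $K=1$ and drop $k$.

\emph{Step 1: a coupling.} Let $s_1=\cT s$, $s_2=s'$ and $r=|s_1-s_2|+\epsilon$. Write $\delta$ for the value at index $1$ minus the value at index $2$. Let $(\hat V_i,\hat m_i,N_i)$, $i=1,2$, be the values of $(\hat V,\hat m,\hat Q^{1/2})$ at $s$ and at $s'$. These values generate $s_i$ through \eqref{eq:se}, and their differences are at most $Cr$. Mark with a plus sign the values recomputed at $s_i$. They differ from the unmarked ones by at most $C\epsilon$ for $i=1$, and not at all for $i=2$.

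Let $\bm\xi\sim\cN(\bm0,I_d)$. In the Hilbert space of square-integrable $\R^d$-valued functions of $\bm\xi$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|_2$, define
\[
\te_i=R_i\big(\hat m_i\ts+N_i\bm\xi/\sqrt n\big).
\]
The Gram matrix of $(\ts,\te_i)$ is the matrix of the state $s_i$, whose other coordinate is $V_i=\tr R_i/n>0$. Moreover $\|\delta\te\|_2\le Cr$, and
\[
\hat m_i\ts-\hat V_i\te_i=\Lambda\te_i-N_i\bm\xi/\sqrt n,\qquad(\bm\xi/\sqrt n,\te_i)=N_iV_i .
\]
Let $(\omega_0,\omega_1,\omega_2)$ be centred Gaussian, with the Gram matrix of $(\ts,\te_1,\te_2)$ as covariance. Draw $y$ from $\sigma_0(\omega_0)$, and put $g_i=g(y,\omega_i,V_i)$. Gaussian integration by parts gives $\E[g_i\,\delta\omega]=(\hat m_i^+\ts-\hat V_i^+\te_i,\delta\te)$. Hence
\[
\E[\delta g\,\delta\omega]\ge(\delta\te,\Lambda\delta\te)-\delta N\,\delta(NV)-C\epsilon r .
\]
Since $\E g_1g_2\le N_1^+N_2^+$, we also have
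\[
\E[\delta g\,\delta(Vg)]\ge\delta N^+\,\delta(N^+V)\ge\delta N\,\delta(NV)-C\epsilon r .
\]
Adding the two inequalities gives
\begin{equation}\label{eq:I}
\mathcal I:=\E[\delta g\;\delta(\omega+Vg)]\ge(\delta\te,\Lambda\delta\te)-C\epsilon r .
\end{equation}

\emph{Step 2: $(\delta V)^2\le C\epsilon r$.} Let $T=0$. Lemma~\ref{lem:mono} and \eqref{eq:I} give $\E(\delta g)^2+(\delta\te,\Lambda\delta\te)\le C\epsilon r$. Therefore $(\delta N)^2\le2\E(\delta g)^2+C\epsilon^2\le C\epsilon r$. By Cauchy--Schwarz and $\tr\Lambda^{-1}\le Bn$,
\[
(\delta(NV))^2=(\bm\xi/\sqrt n,\delta\te)^2\le B\,(\delta\te,\Lambda\delta\te)\le C\epsilon r .
\]
The claim follows because $N_i\ge c$.

Let $T=1$. We have $|\delta\log V|\le C|\delta\hat V|\le Cr$. So Lemma~\ref{lem:mono} gives
\[
\mathcal I\le\tfrac12\,\delta(\log V)\,\delta(V\hat V^+)\le\tfrac12\,\delta(\log V)\,\delta(V\hat V)+C\epsilon r .
\]
The resolvent identity gives
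\[
\delta V=-\delta\hat V\,\tr(R_1R_2)/n,\qquad\delta(V\hat V)=\delta\hat V\,\tr(\Lambda R_1R_2)/n,
\]
so these have opposite signs. The matrices $R_1,R_2$ commute with $\Lambda$ and are within constant factors of each other. Thus $\tr(R_1R_2)/n\le CV_1$. By Cauchy--Schwarz, $\tr(\Lambda R_1R_2)/n\ge c\tr(\Lambda R_1^2)/n\ge cV_1^2/B$. It follows that $|\delta(V\hat V)|\ge cV_1|\delta V|$. Also $|\delta\log V|\ge c|\delta V|/V_1$. Hence $\mathcal I\le-c(\delta V)^2+C\epsilon r$, and \eqref{eq:I} proves the claim.

\emph{Step 3: the overlaps.} Let $\bar a=\int_0^1a(y,\omega_2+t\,\delta\omega,V_1)\,dt$. Then
\[
\delta g=-\bar a\,\delta\omega+O(|\delta V|),\qquad\delta(\omega+Vg)=(1-V_1\bar a)\,\delta\omega+O(|\delta V|).
\]
By \eqref{eq:a}, $\bar a(1-V_1\bar a)$ is positive. It is at least $c$ on the event $\{|\omega_1|,|\omega_2|\le C\}$, which has probability at least $11/12$ for $C$ large. As $\delta\omega$ is Gaussian, Cauchy--Schwarz shows that this event carries at least half of $\E(\delta\omega)^2=\|\delta\te\|_2^2$. So $-\mathcal I\ge c\|\delta\te\|_2^2-C(\delta V)^2$. With \eqref{eq:I} and Step 2, this gives $\|\delta\te\|_2^2\le C\epsilon r$. Therefore
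\[
r^2\le C\big(\|\delta\te\|_2^2+(\delta V)^2+\epsilon^2\big)\le C\epsilon r,
\]
and $|s-s'|\le r\le C\epsilon$.

\emph{Step 4: cross-overlaps.} Return to general $K$, and let $k\ne l$ be at least $1$. At the fixed point $s'$, \eqref{eq:a} and $\hat V_kR_k\preceq I$ give
\[
\E[a_k^2]\,\frac{\tr R_k^2}n\le\frac{L\hat V_k}{1+LV_k}\,\frac{\tr R_k^2}n\le\frac{LV_k}{1+LV_k}\le1-c,
\]
where $L$ bounds all the $\ell_k''$. Consider $\hat Q_{kl}$ along the segment from $s'$ to $s$. Its arguments other than $Q_{kl}$ move by at most $C\epsilon$, by Step 3. The same then holds for $\E a_k^2$ and $\E a_l^2$. Its derivative in $Q_{kl}$ is $\E a_ka_l$. Applying Cauchy--Schwarz to both factors,
\[
0\le\E[a_ka_l]\,\tr(R_kR_l)/n\le1-c+C\epsilon
\]
on the segment. The last equation in \eqref{eq:se} now gives $|Q_{kl}-Q'_{kl}|\le(1-c)|Q_{kl}-Q'_{kl}|+C\epsilon$.
\end{proof}

\subsection{The overlaps: existence, uniqueness and Theorem~\ref{thm:main}(i)}

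Let $\cD^\circ$ be $\cD$ without its last sample, whose input plays the role of $\x$. Put $\Gamma_0=0$. For deterministic $F$ with $\|F\|\le C$, \eqref{eq:cav2} shows that the variables
\begin{equation}\label{eq:vars}
\hte_k^\top F\hte_l,\qquad\tr(F\Gamma_k)\qquad(0\le k,l\le K)
\end{equation}
differ from their values on $\cD^\circ$ by $O(1/n)$. This holds for each fixed last label, and hence for the random one. By (V), they are within $O(n^{-1/2})$ of their means. By a second-order Taylor expansion, the expectation of a tame function of their values on $\cD^\circ$ equals the function at the means of \eqref{eq:vars}, up to $O(1/n)$.

The state $\bar s=\E s_{\cD}$ lies in $\cK_M$ for a constant $M$, by Lemma~\ref{lem:curv}(b). Below, $\hat V_k,\hat m_k,\hat Q_{kl},R_k$ are computed at $\bar s$ unless an argument is shown. Stationarity (for $T_k=0$) or integration by parts in $\te$ (for $T_k=1$), together with exchangeability of the samples, gives the exact identities
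\begin{equation}\label{eq:exact}
\E[\hte_k^\top\Lambda_kF\hte_l]=\E[G_k\;\x\cdot F\hte_l],\qquad
\frac{\tr F}n=\E\tr(\Lambda_kF\Gamma_k)+\E A_{F,k}.
\end{equation}
Here $G_k$ and $A_{F,k}$ are evaluated with the actual last label.

Let $E$ be spanned by all $\te_l^\circ$ and $F\te_l^\circ$ for $0\le l\le K$. The label probabilities are then $\cG$-measurable. So we may sum over the label and apply \eqref{eq:cav1}. Let $s^\circ$ denote the overlaps on $\cD^\circ$. Gaussian integration by parts in $\x$, given $\cD^\circ$, yields
\begin{align*}
\E[G_k\;\x\cdot F\hte_l]&=\E\big[g_k\,\big(\x\cdot F\te_l^\circ+\tr(F\Gamma_l^\circ)\,g_l\big)\big]+O(1/n)\\
&=\E\big[\big(\hat m_k(s^\circ)\ts-\hat V_k(s^\circ)\te_k^\circ\big)^\top F\te_l^\circ+\hat Q_{kl}(s^\circ)\tr(F\Gamma_l^\circ)\big]+O(1/n),\\
\E A_{F,k}&=\E\big[\hat V_k(s^\circ)\tr(F\Gamma_k^\circ)\big]+O(1/n).
\end{align*}
Here $g_k$ is evaluated at $(y,\x\cdot\te_k^\circ,\tr\Gamma_k^\circ)$, and the trace terms are absent when $l=0$. Replace the random arguments by their means, insert the result into \eqref{eq:exact}, and substitute $R_kF$ for $F$. We get
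\begin{align}
\E\tr(F\Gamma_k)&=\tr(R_kF)/n+O(1/n),\label{eq:m1}\\
\E[\hte_k^\top F\hte_l]&=\hat m_k\,\E[\ts^\top R_kF\hte_l]+\hat Q_{kl}\,\E\tr(R_kF\Gamma_l)+O(1/n).\label{eq:m2}
\end{align}
With $F=I$, \eqref{eq:m1} and the case $l=0$ of \eqref{eq:m2} are the first two equations of \eqref{eq:se}, up to $O(1/n)$. The same two identities, for classifier $l$ and $F=R_k$, evaluate the right side of \eqref{eq:m2} for $F=I$ and $l\ge1$. This gives the third equation. Hence
\begin{equation}\label{eq:approx}
|\bar s-\cT\bar s|\le C/n .
\end{equation}

To obtain an exact solution, replace $(n,d,\Lambda_k,\ts)$ by $(jn,\,jd,\,I_j\otimes\Lambda_k,\,(\ts,\bm0,\dots,\bm0))$. This changes neither $B$ nor $\cT$. By \eqref{eq:approx}, the compact set $\cK_M$ contains states with residual at most $C/(jn)$ for every $j$. Any limit point $s_\star$ is a fixed point. Lemma~\ref{lem:stab} shows that it is unique and that $|\bar s-s_\star|\le C/n$. With the concentration of \eqref{eq:vars}, this proves (i). \qed

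\subsection{The joint law: Lemma~\ref{lem:sample} and Theorem~\ref{thm:main}(ii), (iii)}

We now apply Proposition~\ref{prop:cavity} with $\cD^\circ=\cD$, with $\x$ the test point, and with $E$ spanned by $\hte_0,\dots,\hte_K$. If $T_k=1$, then $f_k$ is $Z$ for $y=1$, and $1-f_k$ is $Z$ for $y=-1$. The exponential is tame on $(-\infty,0]$. So \eqref{eq:cav3} with $j=0$ is Lemma~\ref{lem:sample}.

\begin{proof}[Proof of (ii)]
For a state $s$, let $\Psi^*(s)$ be the integral of $\Psi$ against the law defined like $\rho$, with $s$ in place of $s_\star$. Given $\cD$, the vector $(\hte_k\cdot\x)_k$ has law $\cN(\bm0,Q_{\cD})$. Lemma~\ref{lem:sample} and Taylor's formula therefore give
\[
\Big|\int\Psi\,d\rho_n-\E\Psi^*(s_{\cD})\Big|\le C\|\Psi\|_{C^2}/n .
\]
The first two derivatives of $\Psi^*$ are bounded by $C\|\Psi\|_{C^4}$. Expanding around $s_\star$ and using (i) finishes the proof.
\end{proof}

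For total variation we use a standard device from Malliavin calculus, namely integration by parts with a cutoff.

\begin{lemma}\label{lem:tv}
Let $\ze\sim\cN(\bm0,I_{K+1})$, and let $\de:\R^{K+1}\to\R^{K+1}$ be a smooth random map independent of $\ze$. Suppose that $\nabla^j\de(\ze)=O(n^{-1/2})$ for $0\le j\le3$, and that $\E[\nabla^j\de(\ze)\mid\ze]=O(1/n)$ for $j=0,1$. Then the laws of $\ze+\de(\ze)$ and $\ze$ are within $C/n$ in total variation.
\end{lemma}

\begin{proof}
Let $\varphi$ be smooth and compactly supported, with $|\varphi|\le1$. Let $\chi\in[0,1]$ be a smooth function of the squared Frobenius norm of $\nabla\de$, equal to one below $1/8$ and to zero above $1/4$. By Markov's inequality, $1-\chi$, $\nabla\chi$ and $\nabla^2\chi$ are $O(1/n)$. So it suffices to bound $|h(1)-h(0)|$, where $h(t)=\E[\chi\,\varphi(\ze+t\de)]$.

Write $\nabla^*\bm b=\ze\cdot\bm b-\operatorname{div}\bm b$. On the support of $\chi$, the matrix $I+t\nabla\de$ has an inverse of norm at most two. For vector fields $\bm b$ supported there, Gaussian integration by parts gives
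\begin{equation}\label{eq:ibp}
\E[\bm b\cdot(\nabla\varphi)(\ze+t\de)]=\E\big[\varphi(\ze+t\de)\,\nabla^*\big((I+t\nabla\de)^{-1}\bm b\big)\big].
\end{equation}
At $t=0$ this yields
\[
h'(0)=\E\big[\varphi(\ze)\,\E[\nabla^*\de\mid\ze]\big]+O(1/n)=O(1/n).
\]
Next, $h''(t)=\sum_{i,j}\E[\chi\,\delta_i\delta_j\,(\partial_{ij}\varphi)(\ze+t\de)]$. Two applications of \eqref{eq:ibp} remove the derivatives from $\varphi$. Each resulting term contains two factors among the entries of $\de,\nabla\de,\nabla^2\de$. Its other factors are bounded by a polynomial in $\ze$ and in the derivatives of $\de$ up to order three. Hence $|h''(t)|\le C/n$, uniformly in $\varphi$.
\end{proof}

\begin{proof}[Proof of (iii)]
Constants may depend on $\varepsilon$. For $T_k=1$, put $\vartheta_k(\omega,v)=e_k(-\omega,v)-e_k(\omega,v)$. Since $e_k$ is convex and decreasing in $\omega$,
\[
\partial_\omega\vartheta_k\ge|\partial_\omega e_k(0,v)|\ge c\qquad(0\le v\le B).
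\]
So the inverse $\iota_k$ of $\vartheta_k(\cdot,V_k)$ is tame. Note that $\vartheta_k(\cdot,V_k)$ is the log-odds of $\phi_k$. Define
\[
U_k=\iota_k\Big(\log\frac{f_k}{1-f_k}\Big)\ \text{ if }T_k=1,\qquad U_k=\hte_k\cdot\x\ \text{ if $k=0$ or }T_k=0 .
\]
Then $f_k=\phi_k(U_k)$ exactly. It therefore suffices to compare $Q^{-1/2}\bm U$ with a standard Gaussian.

By (i), the event $\mathcal A=\{Q_{\cD}\succeq\varepsilon I/2\}$ fails with probability smaller than any power of $1/n$. On $\mathcal A$, let $\Theta$ have columns $\hte_0,\dots,\hte_K$, and write
\[
\x=\Theta Q_{\cD}^{-1/2}\ze+P\x .
\]
Here $\ze$ is standard Gaussian and independent of $(\cD,P\x)$. Put $\de(\ze)=Q^{-1/2}\bm U-\ze$. Off $\mathcal A$, put $\de=\bm0$ and draw $\ze$ independently.

Let $\Xi(\ze,s_{\cD})$ be $Q^{-1/2}\bm U$ with each Bayesian log-odds replaced by $\vartheta_k\big((Q_{\cD}^{1/2}\ze)_k,\tr\Gamma_k\big)$. The map $\Xi$ is tame for $Q_{\cD}\succeq\varepsilon I/2$, and $\Xi(\ze,s_\star)=\ze$. Derivatives in $\ze$ are derivatives in $\x$ along $\cD$-measurable unit vectors. So \eqref{eq:cav3} for $y=\pm1$ and the chain rule give, on $\mathcal A$,
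\[
\nabla_{\ze}^j\big(Q^{-1/2}\bm U-\Xi(\ze,s_{\cD})\big)\approx0\qquad(0\le j\le3).
\]
On the same event, Taylor's formula gives
\[
\nabla_{\ze}^j\big(\Xi(\ze,s_{\cD})-\ze\big)=\partial_s\nabla_{\ze}^j\Xi(\ze,s_\star)\,(s_{\cD}-s_\star)+O(1/n).
\]
By (i), the factor $(s_{\cD}-s_\star)\mathbf 1_{\mathcal A}$ is $O(n^{-1/2})$ and has mean $O(1/n)$. It is independent of $\ze$. Thus $\de$ satisfies the hypotheses of Lemma~\ref{lem:tv}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nondeg} and Theorem~\ref{thm:iso}}\label{sec:iso}

\begin{proof}[Proof of Proposition~\ref{prop:nondeg}]
Each $\Lambda_k$ has at least $\varepsilon n$ eigenvalues that are at most $1/\varepsilon$. So $\tr R_k^2/n\ge c_\varepsilon$, and $Q_{11}\ge\hat Q_{11}\tr R_1^2/n\ge c_\varepsilon$. Whenever $Q_{11}>0$, the probit variable $g_1$ is unbounded, while the logistic one satisfies $0<|g_2|<1$. They are therefore linearly independent in $L^2$. By compactness, $\hat Q\succeq c_\varepsilon I$.

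By the Schur product theorem, the lower block of the second term of \eqref{eq:gram} is at least $c_\varepsilon I$. Hence the Schur complement of $Q_{00}$ in $Q$ is at least $c_\varepsilon I$. Since $Q_{00}\ge\varepsilon^2$, we get $\det Q\ge c_\varepsilon$. As $\|Q\|\le C$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Constants may depend on $\alpha,\tau,\lambda$. Here $r=|\ts|^2$ has the law of $\chi^2_d/d$, and $\Lambda_k=(\lambda_k/\alpha)I$ with $\lambda_1=1$, $\lambda_2=\lambda$. Equations \eqref{eq:se} become
\begin{equation}\label{eq:isoeq}
V_k=\frac1{\lambda_k+\alpha\hat V_k},\qquad Q_{0k}=r\alpha\hat m_kV_k,\qquad Q_{kl}=V_kV_l\big(r\alpha^2\hat m_k\hat m_l+\alpha\hat Q_{kl}\big).
\end{equation}
They do not involve $d$. Let $s(r)$ be their solution and $\rho^{(r)}$ the corresponding law.

\emph{Upper bound.} For $r>0$, Proposition~\ref{prop:nondeg} shows that $s(r)$ is an interior state. Lemma~\ref{lem:stab} then shows that the Jacobian of $s\mapsto s-\cT s$ is invertible there. By the implicit function theorem and uniqueness, $s(r)$ is smooth.

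The law $\rho^{(r)}$ is the image, under the fixed map $(\Phi,\Phi,\sigma_2)$, of the Gaussian vector $(\omega_0/\tau,\,\omega_1/\sqrt{\tau^2+V_1},\,\omega_2)$. Its covariance is positive definite and smooth in $r$. So $r\mapsto\rho^{(r)}$ is twice continuously differentiable in total variation on $[1/2,2]$. We have $\E r=1$, $\Var r=2/d$ and $\PP(r\notin[1/2,2])\le Ce^{-cd}$. Taylor's formula gives $\dtv(\E\rho^{(r)},\rho^{(1)})\le C/d$. Theorem~\ref{thm:main}(iii), applied conditionally on a teacher with $r\in[1/2,2]$, now gives $\dtv(\bar\rho_n,\rho^{(1)})\le C/d$.

\emph{Identification of $\rho^{(1)}$.} For classifier $1$ alone, consider the states $Q_{00}=1$, $Q_{01}=Q_{11}=q$, $V_1=1-q$. Since $\hat Q_{11}$ is continuous and positive on $q\in[0,1]$, some $q\in(0,1)$ solves $q/(1-q)=\alpha\hat Q_{11}$. In this state, $\omega_0$ given $\omega_1$ is $\cN(\omega_1,V_1)$. Hence $g_1=\partial_{\omega_1}\log\PP(y\mid\omega_1)$, and each of $\hat V_1$, $\hat m_1$, $\hat Q_{11}$ equals the averaged Fisher information $\E g_1^2$. Substitution verifies \eqref{eq:isoeq} for $k=l=1$. By uniqueness, this is the solution for classifier $1$, and $q=q_{\bo}$. The stated equations for classifier $2$ are \eqref{eq:isoeq} with $r=1$.

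It remains to show $Q_{12}=Q_{02}$. As in \cite{CLKZ}, we use $\hte_1=\E[\ts\mid\cD]$, which gives $\E[\hte_1\cdot\hte_2]=\E[\ts\cdot\hte_2]$. Let $d\to\infty$, and apply Theorem~\ref{thm:main}(i) and the continuity of $s(r)$. The event $r\notin[1/2,2]$ is negligible by the crude bounds in Step 1 of Lemma~\ref{lem:curv}. Thus $\rho^{(1)}=\rho_\infty$.

\emph{Lower bound.} The function $\cos(\tau\Phi^{-1}(f_0))$ has mean $e^{-1/2}$ under $\rho_\infty$. Under $\bar\rho_n$ its mean is $\E e^{-r/2}=(1+1/d)^{-d/2}$. Since $\log(1+t)\le t-t^2/6$ on $[0,1]$, the difference is at least $e^{-1/2}/(12d)$. Hence $\dtv(\bar\rho_n,\rho_\infty)\ge e^{-1/2}/(24d)\ge1/(40d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cal} and Proposition~\ref{prop:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
Gaussian conditioning shows that $\Delta_k$ is the calibration under $\rho$. Let $\varsigma$ be the sign of $\Delta_k^n-\Delta_k$, and put
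\[
\Psi(u_0,\dots,u_K)=\varsigma(u_k)\,\big(u_k-\Delta_k(u_k)-u_0\big).
\]
Then $|\Psi|\le1$, $\int\Psi\,d\rho=0$ and $\int\Psi\,d\rho_n=\E|\Delta_k^n(f_k)-\Delta_k(f_k)|$. So this last quantity is at most $2\dtv(\rho_n,\rho)$. Since $|\Delta_k|\le1$, the two expected calibration errors differ by at most $3\dtv(\rho_n,\rho)$. Now apply Theorem~\ref{thm:main}(iii) or Theorem~\ref{thm:iso}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\alpha\ge1$ be an integer and $t\in(0,1]$, so that $B=1$ is allowed. By \eqref{eq:se},
\[
q(t):=Q_{11}=\frac{\hat m_1^2t^2+\hat Q_{11}/\alpha}{(1+\hat V_1)^2},\qquad Q_{11}-\frac{Q_{01}^2}{t^2}=\frac{\hat Q_{11}}{\alpha(1+\hat V_1)^2}>0 .
\]
So $Q\succ0$, and $q$ is smooth as in Section~\ref{sec:iso}. Since $\sigma_0'>0$ and $yg_1>0$, compactness gives $c\le\hat m_1\le C$, uniformly in $\alpha$ and $t$. Thus $q(1)\ge c$ and $q(t)\le C(t^2+1/\alpha)$. For $\alpha$ large, $q$ is not constant. Fix such an $\alpha$, and fix $t\in(0,1)$ with $q'(t)\ne0$.

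Let $Y=e^{-|\hte_1|^2/2}$, and compare two parallel teachers of norms $t$ and $t'=t+n^{-1/2}$. Theorem~\ref{thm:main}(i) gives $\E_tY=e^{-q(t)/2}+O(1/n)$, and likewise for $t'$. Hence $|\E_{t'}Y-\E_tY|\ge cn^{-1/2}$ for large $n$. For one sample, the $\chi^2$ divergence between the two models is
\[
\E\frac{(\Phi(t'\zeta)-\Phi(t\zeta))^2}{\Phi(t\zeta)\Phi(-t\zeta)}\le\frac1n\,\E\frac{\zeta^2\,\Phi'(t\zeta)^2}{\Phi(t\zeta)\Phi(-t\zeta)}\le\frac Cn .
\]
For $n$ samples it is therefore bounded. By Cauchy--Schwarz, $\Var_tY\ge c/n$.

Finally, let $h(u)=\E_t\cos(u\,\hte_1\cdot\x)$. Conditioning on $\cD$ gives $h(\sqrt2)-h(1)^2=\Var_tY\ge c/n$. This expression vanishes for every centred Gaussian law, and it is Lipschitz in total variation. The claim follows.
\end{proof}

\end{document}
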